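# When strategic decentralization dissolves oligopoly in composite congestion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what remains of an oligopoly in a single origin–destination congestion game when every atomic player, and then each of her deputies, may decentralize at no cost. An atomic player is called *active* if she uses a path that is not a cheapest one. Four settings are considered: series-parallel networks with affine costs, parallel arcs with polynomial costs of degree at most three (and non-negative coefficients), parallel M/M/1 queues, and two parallel arcs with smooth increasing convex costs. In each of them, whenever two players are active, the largest player strictly gains by decentralizing. The stable outcomes are therefore exactly the Stackelberg outcomes with one self-interested leader, possibly of weight zero, and nonatomic followers. Sequential decentralization converges to such an outcome if a largest player keeps choosing myopic best replies. When the two largest players have equal weight, profitable steps lead arbitrarily close to the Wardrop equilibrium. Two boundaries are exact. For affine costs on acyclic networks, stable oligopoly is excluded precisely on series-parallel networks. For polynomial costs on parallel arcs, it is excluded precisely up to degree three.

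**Keywords** routing, sequential decentralization, composite congestion game, Stackelberg game, Wardrop equilibrium

## 1 Introduction

This paper determines, for several standard classes of routing games, which outcomes survive when the players are free to divide themselves. The theory of atomic splittable routing usually takes the number and the sizes of the players as given. That is justified only if no player wants to change them.

In a composite congestion game, *atomic* players each divide a stock of positive weight among the paths of a network, while *nonatomic* players each take a cheapest path. An atomic player may use an expensive path in order to relieve the rest of her stock. She is then called *active*, and a profile with two or more active players is an *oligopoly*. Wan 2016 [17] lets an atomic player *decentralize*: she hands her stock to independent deputies and pays the sum of their costs. That paper analyses a single such move on two parallel arcs. It leaves open what happens when all players can decentralize, their deputies can do so in turn, and so on without end.

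Consider two arcs with costs $c_1(t)=t$ and $c_2(t)=t+1$, and two atomic players of weight 1. At the equilibrium the arc costs differ by $\frac13$, and each player pays $\frac32-\frac1{18}$. If player 1 hands weight $\frac14$ to nonatomic deputies, the difference falls to $\frac14$ and her cost falls to $\frac32-\frac1{16}$. Player 2 then gains by handing over $\frac3{16}$. Next the atomic deputy of player 1 gains by a similar move, and so on. Each move multiplies the difference by $\frac34$. The limit is the Wardrop equilibrium, where both original players pay $\frac32$.

With more arcs the matter is less clear. A deputy cannot be told which arc to take, and the opponents may react in a direction that hurts the decentralizing player. In the four settings listed in the abstract, this paper proves the following.

(i) No oligopoly is stable against decentralization, whatever the number and the weights of the players (Theorem 3.1).

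(ii) A single atomic player facing nonatomic opponents already obtains her Stackelberg cost, and so stops decentralizing (Theorem 3.2). The stable outcomes form a one-parameter family of such Stackelberg outcomes (Corollary 3.3).

(iii) Sequential decentralization converges to a member of this family, provided a largest player infinitely often chooses a myopic best reply (Theorem 4.1). If the two largest players are equal, some sequence of strictly profitable moves approaches the Wardrop equilibrium (Theorem 4.2).

Restrictions on the network and on the costs are needed. Every acyclic network that is not series-parallel has a stable duopoly with affine costs (Theorem 5.1). So do four parallel arcs with costs of degree at most four (Theorem 5.2).

Section 2 sets up the model. Section 3 treats stable profiles, Section 4 sequential decentralization, and Section 5 the two boundaries. Section 6 lists open questions. All proofs are in Section 7.

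### Related literature

The closest work is Wan 2016 [17], whose model is used here. For two arcs, it shows that one optimal decentralization is worth as much as Stackelberg leadership. It also identifies cases where not decentralizing is optimal, which gives the two-arc version of the optimality statement in Theorem 3.2. Its last section reports an earlier study of repeated decentralization with two atomic players and affine costs. Sorin and Wan 2013 [13] introduce chains of delegations with integer weights, where the process must stop.

Composite equilibria go back to Harker 1988 [7]. Haurie and Marcotte 1985 [9] obtain the Wardrop equilibrium by letting the number of atomic players grow exogenously. In Theorem 4.2, two players approach it through their own incentives. Hayrapetyan et al. 2006 [10], Cominetti et al. 2009 [3], Wan 2012 [16] and Huang 2013 [11] compare the equilibria of given player profiles. The treatment of affine costs below builds on the nested supports exploited in [11], and Lemma 7.1 adapts comparison arguments of the kind used in [16]. Wan [16] and Toso et al. 2024 [14] study one atomic player among nonatomic ones. On parallel arcs they prove the monotonicity of the social cost that appears in Theorem 3.2. Goldberg and Polpinit 2007 [6] consider a self-interested leader with an atomic follower.

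In Cournot markets, the incentive to form rival divisions is studied by Polasky 1992 [12], Baye et al. 1996 [2] and Corchón and González-Maestre 2000 [4]. The example above resembles the erosion of market power by repeated forward trading in Allaz and Vila 1993 [1]. Those models have a single price, whereas a network has many cost differences which interact.

Finally, Harks 2026 [8] shows that the curvature bound $tc''(t)\le 2c'(t)$ governs uniqueness of equilibrium for all strategy spaces and all numbers of players. The same bound appears here for a different reason, since equilibria on parallel arcs are unique for every degree.

## 2 Model and preliminary results

### 2.1 Composite congestion games

A *network* is a finite acyclic directed graph with arc set $R$, in which every arc lies on a path from the origin $O$ to the destination $D$. It is *series-parallel* if it is built from single arcs by series and parallel compositions. A *flow* of value $w$ is a non-negative combination, with total weight $w$, of incidence vectors of $O$–$D$ paths.

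**Assumption 1.** Every arc cost function $c_r$ is non-negative, strictly increasing, convex and continuously differentiable on $[0,\infty)$.

In particular $c_r'(t)>0$ for $t>0$.

The total weight $M>0$ is fixed. A *profile* is a sequence $T=(T^0;T^1,T^2,\dots)$ of non-negative numbers with sum $M$ and $T^1\ge T^2\ge\cdots$. Here $T^0$ is the nonatomic weight, and each positive $T^j$, $j\ge1$, is the weight of an atomic player. Infinitely many atomic players are allowed, because they can arise in the limit. Profiles *converge* if every coordinate $T^j$, $j\ge1$, does.

Let $x^j$ be a flow of value $T^j$, and let $f=\sum_{j\ge0}x^j$ be the *load*. When $f$ is understood, write $c_r$ and $c_r'$ for the values at $f_r$, and $c_0$ for the cost of a cheapest path. Player $j$ pays $u^j=\sum_r x^j_rc_r$, and the social cost is $CS(f)=\sum_r f_rc_r$. The flows form a *composite equilibrium* (CE) if

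(a) $x^0$ uses only shortest paths for the lengths $c_r$;

(b) each $x^j$, $j\ge1$, uses only shortest paths for the marginal costs $c_r+x^j_rc'_r$.

By convexity, (b) says that player $j$ minimizes her cost. She is *active* if $u^j>T^jc_0$.

**Lemma 2.1.** *Suppose that the arcs are parallel or that the costs are affine.*

1. *Every profile has a CE. The load and the atomic players' flows are unique.*
2. *At the CE, the per-unit cost of an atomic player is a non-decreasing function of her weight.*
3. *If profiles converge, their loads converge to the load of the limit profile. The cost of an atomic player whose weight tends to $w>0$ tends to the cost of a player of weight $w$ in that profile.*

A profile is an *oligopoly* if at least two players are active. By part 2, this holds exactly when player 2 is active.

### 2.2 Decentralization and stability

As in [17], an atomic player *decentralizes* by replacing herself with finitely many atomic deputies and a set of nonatomic deputies, of the same total weight. Her cost is the sum of their costs at the new CE. She *releases* $\varepsilon$ if she creates nonatomic deputies of weight $\varepsilon$ and gives the rest to one atomic deputy.

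A profile is *stable* if no atomic player can strictly lower her cost by any decentralization.

### 2.3 Four settings

- **(S1)** The network is series-parallel and the costs are affine.
- **(S2)** The arcs are parallel, and each $c_r$ is $C^2$ with $tc_r''(t)\le 2c_r'(t)$. This covers the non-constant polynomials of degree at most three with non-negative coefficients.
- **(S3)** The arcs are parallel, with M/M/1 delays $c_r(t)=1/(\mu_r-t)$, where $\mu_r>0$ and $\sum_r\mu_r>M$.
- **(S4)** There are two parallel arcs, with any costs satisfying Assumption 1.

In (S3), fix a load $f^\circ$ strictly below the capacities. At any CE some arc has $f_r\le f_r^\circ$, so no used arc costs more than $\max_r\{c_r(f^\circ_r)+f_r^\circ c'_r(f^\circ_r)\}$. Continuing each $c_r$ linearly beyond a higher cost level changes no CE and restores Assumption 1. This convention is used throughout.

## 3 Stable profiles

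### 3.1 Oligopoly is unstable

**Theorem 3.1.** *In each of the settings (S1)–(S4), if a profile is an oligopoly, then player 1 strictly lowers her cost by releasing any sufficiently small $\varepsilon>0$.*

To first order, player 1 gains exactly when her opponents move, on average, toward more expensive paths. The proof has to show that they do. In (S1), the game decomposes into independent Cournot markets with capacities, and the gain is computed explicitly. In (S2) and (S3), the proof bounds the fall of the opponents' marginal costs.

### 3.2 A single atomic player

**Theorem 3.2.** *Let the network be series-parallel, with any costs satisfying Assumption 1. Let $0\le s\le M$, and consider one atomic player of weight $s$ facing nonatomic players of weight $M-s$.*

1. *All CEs have the same load, denoted by $f(s)$.*
2. *The atomic player's CE flow is an optimal strategy in the Stackelberg game where she moves first. In particular, no decentralization lowers her cost.*
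3. *$CS(f(s))$ is non-increasing in $s$.*

The load $f(0)$ is the Wardrop equilibrium, and $f(M)$ is the social optimum.

**Corollary 3.3.** *In (S1)–(S4), a profile that is not an oligopoly has load $f(T^1)$. The loads of the stable profiles are exactly the Stackelberg loads $f(s)$, $0\le s\le M$.*

## 4 Sequential decentralization

A *decentralization process* starts from a profile $T(0)$ with finitely many atomic players. At date $k$, every atomic player of $T(k)$ chooses a decentralization, possibly the trivial one. The deputies, together with the existing nonatomic players, form $T(k+1)$. Each player evaluates her choice by her deputies' total cost at the CE of $T(k+1)$, so the players are myopic.

The process is *opportunistic* if, at infinitely many dates, a largest player chooses a best reply to the others' choices at that date, up to an error tending to zero. Nothing is required of the other players. Such processes always exist. The definition covers players who take turns to optimize, provided a largest one moves infinitely often. It also covers processes in which each date's choices form a Nash equilibrium, in the spirit of [13].

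**Theorem 4.1.** *In (S1)–(S4), along every opportunistic process the limit $s=\lim_k T^1(k)$ exists and the loads converge to $f(s)$. The limiting social cost is at least $CS(f(T^1(0)))$. If also $\lim_k T^2(k)=s$, the loads converge to the Wardrop equilibrium.*

In the long run, society therefore does no better than if all the initial players but the largest had been nonatomic.

**Theorem 4.2.** *In (S1)–(S4), consider a profile with finitely many atomic players and $T^1=T^2>0$. For every $\eta>0$, some finite sequence of releases ends at a load within $\eta$ of the Wardrop equilibrium. Each release is made by a currently largest atomic player and strictly lowers her cost.*

## 5 Where oligopoly can survive

**Theorem 5.1.** *A network admits no stable oligopoly, for any affine costs and any total weight, if and only if it is series-parallel.*

**Theorem 5.2.** *Consider networks of parallel arcs whose costs are non-constant polynomials of degree at most $d$ with non-negative coefficients. None of them admits a stable oligopoly if and only if $d\le3$. For $d=4$, there is a stable oligopoly with two players and four arcs.*

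The profiles constructed for these two theorems resist every decentralization, with any number of deputies of any sizes.

## 6 Discussion and perspectives

In the four settings, an equilibrium with several active players needs something that keeps those players whole, such as a cost of creating deputies. Otherwise the model of one leader and a nonatomic fringe emerges by itself, although nobody has been given the first move.

Several cases are not decided here. They include nonlinear costs of degree two or three on general series-parallel networks, and general convex costs on exactly three parallel arcs. The existence of a Nash equilibrium of the one-shot simultaneous decentralization game is not addressed either, and Theorem 4.1 does not need it. Finally, a player who foresees that her deputies will decentralize again may behave differently from the myopic players of Section 4.

## 7 Auxiliary results and the proofs

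When two equilibria are compared, a tilde marks the second and $\Delta$ denotes the second minus the first. For a set $Q$ of arcs, $x(Q)=\sum_{r\in Q}x_r$. The following fact is used repeatedly.

**(F)** If a flow uses only shortest paths, then any path all of whose arcs carry that flow is shortest. Indeed, such a path can be included in a decomposition of the flow.

### 7.1 Basic properties of a CE

On parallel arcs, let $\lambda_j$ be the least marginal cost of atomic player $j$. Condition (b) reads
$$x^j_r\,c'_r=(\lambda_j-c_r)_+\qquad(r\in R).\tag{7.1}$$
Hence a larger player has a larger $\lambda_j$ and sends at least as much on each arc. Moreover,
$$\tilde f_r\ge f_r\ \text{ and }\ \tilde\lambda_j\le\lambda_j\quad\Longrightarrow\quad \tilde x^j_r\le x^j_r,\tag{7.2}$$
and likewise with all three inequalities reversed.

**Lemma 7.1.** *Consider two CEs on parallel arcs with the same players, whose weights may differ. Let $P=\{r:\tilde f_r>f_r\}$. Then $\Delta x^j(P)\le(\Delta T^j)_+$ for all $j\ge0$.*

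*Proof.* Let $j\ge1$. If $\tilde\lambda_j\le\lambda_j$, her flow does not rise on $P$, by (7.2). Otherwise it does not fall outside $P$.

For $j=0$, we may assume that some $r\in P$ is cheapest at the second CE. Every $q\notin P$ then has $c_q\ge\tilde c_q\ge\tilde c_r>c_r$. So $x^0(P)=T^0$. ∎

**Proof of Lemma 2.1.** By (b), the flow of an atomic player of weight $w$ minimizes $\sum_r(c_rx_r+\frac12c'_rx_r^2)$ among flows of value $w$. It vanishes on unloaded arcs, and $c_r'>0$ on loaded ones. So it is determined by $w$ and $f$.

The unit flow $v=x/w$ minimizes $c\cdot v+\frac w2Q(v)$, where $Q(v)=\sum_r c_r'v_r^2$. For weights $w<\hat w$, the two optimality inequalities give $Q(\hat v)\le Q(v)$, and then $c\cdot v\le c\cdot\hat v$. This proves part 2.

The load is unique on parallel arcs by Lemma 7.1. For affine costs with slopes $a_r$, adding the optimality conditions at two CEs gives
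$$\sum_ra_r\Big[(\Delta f_r)^2+\sum_{j\ge1}(\Delta x^j_r)^2\Big]\le0,$$
so it is unique as well.

With finitely many atomic players a CE exists in every network, since (a)–(b) is a continuous variational inequality on a compact convex set [7, 16].

Now let $T(k)\to T$, where each $T(k)$ has a CE. Along a subsequence, the loads converge to some $f$, and for each $j\ge1$ the flows of player $j$ converge to some $x^j$ satisfying (b). Players of rank above $l$ have weight at most $M/l$. They therefore use only paths within $O(1/l)$ of the cheapest, uniformly in $k$. Letting $k\to\infty$ and then $l\to\infty$ shows that $x^0=f-\sum_{j\ge1}x^j$ is a flow satisfying (a). So $f$ is a CE load of $T$. This gives existence for all profiles and, with uniqueness, part 3. ∎

### 7.2 Proof of Theorem 3.1 in setting (S1)

Let $c_r(t)=b_r+a_rt$, and put $\langle x,y\rangle=\sum_ra_rx_ry_r$.

**Step 1: an orthogonal family.** Let $z(w)$ be the Wardrop load for total weight $w\ge0$. Each coordinate of $z$ is continuous, piecewise affine, non-decreasing and unbounded. The equilibrium cost has the same properties and is strictly increasing. This follows by induction on the network: a series composition adds the equilibrium cost functions, and a parallel composition adds their inverses, extended by zero.

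Let $0=B_0<B_1<\dots<B_K$ be the breakpoints of $z$. On the piece starting at $B_k$, let $G_k$ be the support of $z$ and let $e_k$ be its derivative. Then $G_0\subseteq\dots\subseteq G_K=R$, and $e_k$ is a unit flow on $G_k$.

By (F) and continuity, all paths in $G_k$ are cheapest throughout that piece, including at $z(B_k)$. Differentiating shows that $\langle e_k,v\rangle$ is the same for all unit flows $v$ on $G_k$. Hence $d_k=e_{k-1}-e_k$ is orthogonal to $e_l$ for all $l\ge k$. So $d_1,\dots,d_K,e_K$ are pairwise orthogonal. With $\omega_k=\langle d_k,d_k\rangle>0$,
$$z(w)=we_K+\sum_{k=1}^K\min(w,B_k)\,d_k,\qquad b\cdot d_k=-\omega_kB_k.\tag{7.3}$$
The second identity holds because $e_{k-1}$ and $e_k$ cost the same at $z(B_k)$.

**Step 2: the equilibrium.** Put $p(B)=0$ for $0\le B\le T^0$. For $B>T^0$, let $p(B)$ solve
$$p+T^0+\sum_{j\ge1}\min(T^j,p)=B.\tag{7.4}$$
This is the price in a linear Cournot market with capacities $T^j$. The function $p$ is convex, non-decreasing and 1-Lipschitz. Write $p_k=p(B_k)$. We claim that a CE is given by
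$$x^0=z(T^0),\qquad x^j=T^je_K+\sum_k\min(T^j,p_k)\,d_k\quad(j\ge1).$$
By (7.3) and (7.4), its load is $f=Me_K+\sum_k(B_k-p_k)d_k$.

Fix $j\ge1$, and let $l$ be the largest index with $p_l\le T^j$. Since $0=p_0\le p_1\le\dots\le p_K$, the vector $x^j$ is a non-negative combination of $e_0,\dots,e_l$. So it is a flow on $G_l$.

Player $j$'s marginal costs are the arc costs at $f+x^j$. The coefficient of $d_k$ in $f+x^j$ is $q(B_k)$, where $q(B)=B-(p(B)-T^j)_+$. The function $q$ is concave with slopes in $[0,1]$, and $q(B)=B$ on $[0,B_l]$. Interpolate it linearly between the points $B_k$, with slope 1 before $B_0$ and slope 0 after $B_K$. The drops in slope are weights $\pi_l,\dots,\pi_K\ge0$ of sum 1, and
$$q(B_k)=\sum_{i\ge l}\pi_i\min(B_i,B_k)\quad\text{for all }k.$$
Thus $f+x^j$ differs from $\sum_{i\ge l}\pi_iz(B_i)$ by a multiple of $e_K$. That multiple changes all path costs equally. The paths of $G_l$ are cheapest at each $z(B_i)$ with $i\ge l$, so (b) holds.

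The same argument, with $0$ in place of $T^j$ and $f$ in place of $f+x^j$, proves (a). In that case $l$ is the largest index with $B_l\le T^0$, so $x^0$ is a flow on $G_l$.

By (7.3), $c\cdot d_k=-\omega_kp_k$. Also $C=c\cdot e_K=b\cdot e_K+M\langle e_K,e_K\rangle$ does not depend on the profile. Therefore
$$u^j=CT^j-\sum_k\omega_kp_k\min(T^j,p_k),\qquad c_0=c\cdot e_0=C-\sum_k\omega_kp_k.$$
In particular, player 2 is active if and only if $0<p_k<T^2$ for some $k$.

**Step 3: the release.** After releasing $\varepsilon$, player 1 pays
$$CT^1-\sum_k\omega_k\tilde p_k\min(T^1,\tilde p_k+\varepsilon).$$
Terms with $p_k=0$ or $p_k\ge T^1$ do not change. For the others, let $n_k$ be the finite number of players $j\ge2$ with $T^j\ge p_k$. For small $\varepsilon$, (7.4) gives $\tilde p_k=p_k-\varepsilon/(n_k+2)$. Her cost therefore falls by
$$\varepsilon\sum_{k:\ 0<p_k<T^1}\omega_kp_k\frac{n_k}{n_k+2}+O(\varepsilon^2).$$
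The sum is positive because player 2 is active. ∎

### 7.3 Proof of Theorem 3.1 in settings (S2) and (S3)

Let player 1 release $\varepsilon$. Her atomic deputy keeps the label 1, and the other players keep theirs. Lemma 7.1 gives $\sum_r|\Delta f_r|\le2\varepsilon$.

Let $R_0$ be the set of cheapest arcs and $A=\{r:c_r<\lambda_1\}$ the set of loaded arcs, both before the release. Then $R_0\subseteq A$. Choose $n\ge2$, with $T^n>0$, so that for all small $\varepsilon\ge0$ only players $1,\dots,n$ can use arcs outside $R_0$.

For $1\le j\le n$ we have $\Delta\lambda_j=O(\varepsilon)$ and $\Delta x^j=O(\varepsilon)$. Indeed, $\sum_{r\in A}(\lambda-\tilde c_r)_+/\tilde c'_r$ equals $T^j+O(\varepsilon)$ at both $\lambda=\lambda_j$ and $\lambda=\tilde\lambda_j$. Its slope in $\lambda$ is bounded away from zero wherever it is positive.

Thus every sequence $\varepsilon\downarrow0$ has a subsequence along which the quotients $\Delta(\cdot)/\varepsilon$ converge. Denote their limits by dots. It suffices to show that $\dot U<0$ along every such subsequence, where $U$ is the total cost of player 1's deputies.

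**Step 1: $L:=-\dot\lambda_1>0$.** Suppose that $\dot\lambda_1\ge0$. By (7.1), $\Delta x^1_r\ge-o(\varepsilon)$ outside $P$, so $\Delta x^1(P)\le-\varepsilon+o(\varepsilon)$. Lemma 7.1, applied to the other players, then gives $\Delta f(P)=o(\varepsilon)$. Hence $\dot f=0$, and so $\dot x^1\ge0$. This contradicts $\sum_r\dot x^1_r=-1$.

**Step 2: the load moves toward cheaper arcs.** We claim that
$$\dot f_r\ge0\ \text{ on }R_0;\qquad s\in A,\ \ \dot f_s>0,\ \ c_r\le c_s\ \Longrightarrow\ \dot f_r\ge0.\tag{7.5}$$

If an arc of $R_0$ lost load, the nonatomic players would avoid $P$ after the release. Lemma 7.1 would then give $\Delta f(P)\le0$, which is absurd. This proves the first claim, and the second when $s\in R_0$.

Suppose that the second claim fails for some $s\notin R_0$. For small $\varepsilon$, we have $\tilde f_s>f_s$, and the set
$$N=\{q:\ \tilde f_q<f_q,\ \tilde c_q<\tilde c_s\}$$
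is nonempty. Let $I$ be the set of atomic players who use $s$ after the release. It contains player 1, and
$$\sum_{j\in I}(\tilde\lambda_j-\tilde c_s)=\tilde f_s\tilde c'_s>f_sc'_s\ge\sum_{j\in I}(\lambda_j-c_s)_+.$$
For $q\in N$ we have $\tilde c_s-\tilde c_q\ge(c_s-c_q)_+$. Therefore $\sum_I(\tilde\lambda_j-\tilde c_q)>\sum_I(\lambda_j-c_q)_+$. Since $\tilde c_q'\le c'_q$, the total flow of $I$ on $q$ strictly rises.

An atomic player $j\notin I$ has unchanged weight. If $\tilde\lambda_j\ge\lambda_j$, her flow on $N$ does not fall, by (7.2). Otherwise her flow does not rise on arcs with $\tilde f_q\ge f_q$, and it ends at zero on arcs with $\tilde c_q\ge\tilde c_s$. Again her flow on $N$ does not fall.

If the nonatomic players used an arc of $N$ before the release, that arc ends strictly cheaper than every arc outside $N$. They then all end in $N$.

Altogether $\Delta f(N)>0$. This contradicts the definition of $N$ and proves (7.5).

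**Step 3: linearized equations.** For $r\in A$ and $1\le j\le n$, put
$$w_r=1/c_r',\qquad \kappa_r=c_r''/c_r',\qquad \theta^j_r=1+\kappa_rx^j_r.$$
Let $A_j=\{r\in A:\ x^j_r>0\text{ or }\dot x^j_r>0\}$. Then $c_r\le\lambda_j$ on $A_j$, and $c_r\ge\lambda_j$ on $A\setminus A_j$. By (7.1),
$$\dot x^j_r=w_r\dot\lambda_j-\theta^j_r\dot f_r\ \text{ on }A_j,\qquad \dot x^j_r=0\ \text{ on }A\setminus A_j.\tag{7.6}$$

For $r\notin R_0$, let $y_r=f_r-x^1_r$ be the opponents' flow. For $r\in A\setminus R_0$, let $n_r$ be the number of $j\in\{2,\dots,n\}$ with $r\in A_j$, and let $\Lambda_r$ be the sum of their $\dot\lambda_j$. Put $S_r=2+n_r+\kappa_rf_r$. Summing (7.6) gives
$$S_r\dot f_r=w_r(\Lambda_r-L),\qquad S_r\dot y_r=w_r\big[(2+\kappa_rx^1_r)\Lambda_r+(n_r+\kappa_ry_r)L\big].\tag{7.7}$$

We also need the following balance:
$$\sum_{r\in A}\nu_r\dot f_r\ge0,\quad\text{where }\nu\equiv1,\ \text{ or }\ \nu=\theta^i\text{ for some }i\ge2\text{ with }\lambda_i=\lambda_1.\tag{7.8}$$
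If $\dot f=0$ outside $A$, take $\nu\equiv1$. Otherwise let $s\notin A$ have $\dot f_s>0$. Along a subsequence, some fixed player $i$ uses $s$ after the release, so $\tilde\lambda_i>c_s\ge\lambda_1\ge\lambda_i$. Hence $c_s=\lambda_1=\lambda_i$ and $\dot\lambda_i\ge0$. Step 1 shows that $i\ne1$. Now $A_i=A$ and $\dot x^i(A)\le0$, so (7.6) gives (7.8).

**Step 4: the opponents' marginal costs.** We claim that, for $2\le j\le n$,
$$\dot\lambda_j\ge0\ \text{ in (S3)},\qquad \dot\lambda_j\ge-L/4\ \text{ in (S2)}.\tag{7.9}$$

Let $j$ minimize $\dot\lambda_j$ over $2,\dots,n$, and suppose that $m=-\dot\lambda_j>0$. Player $j$ then stays inside $A$. With $W=\sum_{A_j}w_r$, (7.6) gives
$$-mW=\sum_{r\in A_j}\theta^j_r\dot f_r.\tag{7.10}$$
So $A^-=\{r\in A_j:\dot f_r<0\}$ is nonempty. Let $A^+=\{r\in A:\dot f_r>0\}$. By (7.5), every arc of $A^+$ is strictly cheaper than every arc of $A^-$. Hence $A^+\subseteq A_j$, and (7.8) implies
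$$\sum_{A^+}\nu_r\dot f_r\ge\sum_{A^-}\nu_r|\dot f_r|.\tag{7.11}$$

In (S3), $\theta^j_r=(2\lambda_j-c_r)/c_r$ on $A_j$. So $\theta_r^j/\nu_r$ is either this quantity or $(2\lambda_j-c_r)/(2\lambda_1-c_r)$. Both are positive and non-increasing in $c_r$. By (7.11), the right side of (7.10) is non-negative, a contradiction.

In (S2), $\kappa_rf_r\le2$, and $x^i_r\le f_r/2$ for all $i\ge2$. Hence $1\le\theta^i_r\le1+\kappa_rf_r/2\le2$ for all $i\ge2$. If $\nu=\theta^i$, then also $\nu\ge\theta^j$. For either choice of $\nu$, (7.11) gives
$$\sum_{A^+}\dot f_r\ge\frac12\sum_{A^-}\theta^j_r|\dot f_r|.$$
Then (7.10) yields $mW\le\frac12\sum_{A^-}\theta^j_r|\dot f_r|$.

Suppose that $L<4m$. The set $A^-$ does not meet $R_0$, so (7.7) gives $|\dot f_r|<w_rm(4+n_r)/S_r$ on it. Thus
$$mW<m\sum_{A^-}w_r\,\frac{(2+\kappa_rf_r)(4+n_r)}{4(2+n_r+\kappa_rf_r)}\le mW.$$
The last inequality holds because each denominator exceeds its numerator by $n_r(2-\kappa_rf_r)\ge0$. This contradiction proves (7.9).

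**Step 5: the gain.** By (7.9), the bracket in (7.7) is at least $n_rL$ in (S3). In (S2) it is at least
$$L\big[n_r(2-\kappa_rx_r^1)/4+\kappa_ry_r\big].$$
In both settings, $\dot y_r\ge0$ on $A\setminus R_0$, with strict inequality when $y_r>0$. Such an arc exists because player 2 is active. Outside $A$ we have $y_r=0$, so $\dot y_r\ge0$ there too.

Finally, $x^1_rc'_r=\lambda_1-c_r$ on every arc with $\dot f_r\ne0$. For arcs outside $A$, this was shown in Step 3. Using $\sum_r\dot f_r=0$ and $\sum_r\dot x^1_r=-1$,
$$\dot U=c_0+\sum_r\big(c_r\dot x^1_r+x^1_rc'_r\dot f_r\big)=-\sum_{r\notin R_0}(c_r-c_0)\,\dot y_r<0.\qquad∎$$

### 7.4 Proof of Theorem 3.1 in setting (S4)

Label the arcs so that $c_1<c_2$. Players 1 and 2 use both arcs. After a small release the order of the costs is unchanged, so all nonatomic players take arc 1.

Let $z=f_2$. As in [17], an atomic player of weight $w$ sends $(w-h(z))_+/(1+a(z))$ on arc 2, where
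$$h(z)=\frac{c_2(z)-c_1(M-z)}{c_1'(M-z)},\qquad a(z)=\frac{c_2'(z)}{c_1'(M-z)}.$$
Near the equilibrium, $a$ is non-decreasing, and $h$ increases at a rate bounded away from zero.

If $\tilde z\ge z$, no player would send more on arc 2 and player 1 would send less, which is impossible. So $\delta=z-\tilde z$ lies in $(0,\varepsilon]$. No opponent sends less on arc 2, and player 2 sends at least $\gamma\delta$ more, for a constant $\gamma>0$. Let $\Delta y\ge\gamma\delta$ be their total increase. Since $x^1_1c_1'-x^1_2c_2'=c_2-c_1$,
$$\Delta U=-(\tilde c_2-\tilde c_1)(\delta+\Delta y)+(c_2-c_1)\delta+o(\delta)=-(\tilde c_2-\tilde c_1)\Delta y+o(\delta)<0.\qquad∎$$

### 7.5 Proofs of Theorem 3.2 and Corollary 3.3

**Proof of Theorem 3.2.** Let $s>0$. Take a CE with atomic flow $x$, nonatomic flow $y$ and load $f$. Put $m_r=c_r+x_rc'_r$, so that $m_r>c_r$ exactly when $x_r>0$.

*Every arc of a cheapest path carries $x$.* We use induction over components that carry a positive part of $x$. Single arcs and series compositions are immediate. In a parallel composition, it suffices to show that a component containing a cheapest path $\pi$ carries some of $x$. If it did not, a path $\pi'$ used by $x$ would satisfy $m(\pi)=c(\pi)\le c(\pi')<m(\pi')$, contrary to (b).

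By (F), both $x$ and $y$ use only shortest paths for $m$. Hence $m\cdot(\tilde f-f)\ge0$ for every flow $\tilde f$ of value $M$.

Next, for all $t\ge0$ with $t\ne f_r$,
$$(t-y_r)\,c_r(t)>x_rc_r+m_r(t-f_r).\tag{7.12}$$
For $t\ge y_r$, the left side is strictly convex and the right side is its tangent at $f_r$. For $t<y_r$, the left side exceeds $(t-y_r)c_r=x_rc_r+c_r(t-f_r)$, which is at least the right side.

Define $J_s(\tilde f)=CS(\tilde f)-(M-s)\,c_0(\tilde f)$. The flow $y$ has value $M-s$, so (7.12) gives, for $\tilde f\ne f$,
$$J_s(\tilde f)\ge\sum_r(\tilde f_r-y_r)\,c_r(\tilde f_r)>c\cdot x=J_s(f).$$
So $f$ is the unique minimizer of $J_s$. This is also true for $s=0$, since $J_0\ge0$ with equality only at the Wardrop load. Part 1 follows.

Whatever flow the atomic player commits to, her cost is $J_s$ evaluated at the resulting load. The same holds for any flow chosen by her deputies. Committing to $x$ yields the load $f$. This proves part 2.

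For $s<s'$, the optimality inequalities for $J_s$ and $J_{s'}$ give $c_0(f(s))\ge c_0(f(s'))$. They then give
$$CS(f(s))-CS(f(s'))\ge(M-s')\big[c_0(f(s))-c_0(f(s'))\big]\ge0.\qquad∎$$

**Proof of Corollary 3.3.** If players $2,3,\dots$ are inactive, adding their flows to $x^0$ gives a CE of $(M-T^1;T^1)$. The load is thus $f(T^1)$. Stable profiles are of this kind by Theorem 3.1, and each profile $(M-s;s)$ is stable by Theorem 3.2. ∎

### 7.6 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** For each $l$, the sum of the $l$ largest atomic weights is non-increasing along the process. So $T(k)$ converges to a profile $T^*$ with largest weight $s\le T^1(0)$. By Lemma 2.1, the loads converge to that of $T^*$.

Suppose that $T^*$ is an oligopoly, and let $u^*$ be player 1's cost there. By Theorem 3.1, some release $\varepsilon\in(0,s)$ lowers it to $u^*-\gamma$, with $\gamma>0$.

Let $l$ be the number of players of weight $s$ in $T^*$. Choose $\eta\in(0,s/3)$ so that all its other atomic weights are below $s-\eta$. At every late date, exactly $l$ players have weight above $s-\eta$, and their weights are below $s+\eta$. Each of them is a deputy of such a player at the previous date. No player has two such deputies, since $2(s-\eta)>s+\eta$.

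Hence a largest player at date $k$ has one deputy of weight $s+o(1)$, and her other deputies have total weight $o(1)$. Her cost tends to $u^*$.

Suppose instead that she releases $\varepsilon$, while the others keep their choices. The resulting profiles converge to the one obtained from $T^*$ by that release. By Lemma 2.1, her cost tends to $u^*-\gamma$. So the process is not opportunistic, a contradiction.

Corollary 3.3 now shows that the limiting load is $f(s)$. The bound on the social cost follows from Theorem 3.2. If players 1 and 2 have equal weight in $T^*$, then player 1 is inactive too, and the load is the Wardrop load. ∎

**Proof of Theorem 4.2.** Fix $\rho>0$. Consider the profiles reachable by finitely many strictly profitable releases, each made by a largest player and of size at most $\rho$. All of them satisfy $T^1-T^2\le\rho$, and their number of atomic players is bounded. In their closure, choose a profile $T_\rho$ with the largest nonatomic weight.

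If $T_\rho$ were an oligopoly, some release $\varepsilon\le\rho$ would be strictly profitable for player 1 there. By continuity, it would also be strictly profitable at reachable profiles near $T_\rho$. This contradicts maximality. So player 2 is inactive at $T_\rho$.

As $\rho\to0$, every limit point of $T_\rho$ has $T^1=T^2$ and player 2 inactive. It therefore has no active player. So the loads of $T_\rho$ tend to the Wardrop load. Each $T_\rho$ is a limit of reachable profiles, which concludes the proof. ∎

### 7.7 Proof of Theorem 5.1

One direction is Theorem 3.1. For the other, consider first the Wheatstone network. Give arcs $Ov$ and $wD$ the cost $3t$, arcs $Ow$ and $vD$ the cost $13+t$, and arc $vw$ the cost $t$. Take two atomic players, of weights 8 and 1.

By symmetry and Lemma 2.1, at the CE of any profile each atomic player sends equal amounts on the two outer paths. So do the nonatomic players as a whole. Let $Q$ be the total flow on the middle path $OvwD$. An outer path costs $31+Q$, and the middle path costs $27+4Q$. A group of weight $W$ that sends $q$ on the middle path therefore pays
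$$W(31+Q)-q(4-3Q).$$
For an atomic player, the derivative of this cost with respect to her own $q$ is $W+3q-4+3Q$.

Thus an undivided player 1 always chooses $q_1=0$, and an undivided player 2 chooses $q_2=(1-q_1)_+/2$. At the CE, $Q=\frac12$ and the middle path is cheaper by $\frac52$. Both players are active.

If player 2 decentralizes, player 1's flow does not change, so player 2 cannot improve on her best reply. If player 1 decentralizes and her deputies send $q_1$ on the middle path, then $Q\ge(1+q_1)/2$. Her cost changes by at least $4q_1-\frac52q_1\ge0$. The profile is stable.

A network that is not series-parallel contains a subdivision of the Wheatstone network [5, 15]. Join $O$ to its source, and its sink to $D$, by paths. By acyclicity, these paths meet the subdivision only at its terminals. Share each cost above equally among the arcs that subdivide the corresponding arc, and give the joining arcs the cost $t$. Give all other arcs the cost $\Gamma+t$, with $\Gamma$ so large that no profile uses them. Each player's cost is then changed only by a constant. ∎

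### 7.8 Proof of Theorem 5.2

For $d\le3$, apply Theorem 3.1 in (S2). It remains to construct the example with $d=4$. It has two large cheap arcs and two small expensive ones. Any decentralization that changes the outcome will draw the opponent off the expensive arcs.

**The network.** Let $h=10^{-3}$, and let $K$ be a constant fixed below. Let $\tau$ be large, and put $\sigma=\tau^{-1/2}$. The costs are
$$c_1(t)=b_1+4t,\qquad c_2(t)=b_2+at^4,$$
$$c_3(t)=\tau-6h+(t/\sigma)^4,\qquad c_4(t)=\tau+13h+\big(t/(K\sigma)\big)^4.$$
Adding one large constant to all four makes the coefficients non-negative and changes no incentive. Put $\lambda_1=\tau+18h$, $\lambda_2=\tau$, and
$$f=\Big(\tfrac14(\lambda_1+\lambda_2+2),\ \ \lambda_1+\lambda_2,\ \ \sigma(5h)^{1/4},\ \ K\sigma h^{1/4}\Big).$$
Choose $b_1,b_2,a$ so that $c_1=-1$, $c_2=0$ and $c_2'=1$ at this load. Then $c_3=\tau-h$ and $c_4=\tau+14h$, and every arc satisfies $f_rc_r'=\sum_j(\lambda_j-c_r)_+$. So (7.1) defines the weights and the CE of two atomic players. Both are active.

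Let player $i$ decentralize in any way, and let $j$ be the other player. Write $x$ for the total flow of $i$ or of her deputies, and $y$ for the flow of $j$. Put $\delta=\Delta f_1$ and $\ell=\Delta\lambda_j$. The symbols $O$ and $o$ refer to $\tau\to\infty$ and are uniform over all decentralizations.

We use the following consequence of (7.1). At any CE, if $c_r<c_s$ and $k$ atomic players use $s$, then
$$f_rc'_r-f_sc'_s\ge k(c_s-c_r).\tag{7.13}$$

**Step 1: a priori bounds.** Some arc has $\tilde f_r\le f_r$, so every used arc costs $O(\tau)$. Hence $\tilde f_3$ and $\tilde f_4$ are $O(\sigma\tau^{1/4})=o(1)$, and $\Delta f_2=-\delta+o(1)$.

If $\delta>1$, then $\tilde c_1>\tilde c_2$ and $\tilde f_1\tilde c_1'>\tilde f_2\tilde c'_2$. If $\delta<-1$, both inequalities are reversed. Either case contradicts (7.13). So $|\delta|\le1$, and
$$\Delta c_2=\big(1+O(1/\tau)\big)\Delta f_2,\qquad \Delta(f_2c_2')=4\Delta c_2,\qquad \tau\,\Delta c_2'=\big(\tfrac32+o(1)\big)\Delta f_2.$$

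Player $j$ uses arcs 1 and 2, because her weight is of order $\tau$. Applying (7.1) to these arcs gives
$$\big(\tfrac54+o(1)\big)\ell=\delta+\big(\tfrac52+o(1)\big)\Delta f_2-\Delta y_3-\Delta y_4.\tag{7.14}$$
Thus $\ell=-\frac65\delta+o(1)$. The same computation applies to any atomic deputy, whose weight is at most $T^i$. It shows that her marginal cost is at most $\lambda_i-\frac65\delta+o(1)$. Also $\tilde y_2=\tau+O(1)$ while $\tilde f_2=2\tau+O(1)$, so the deputies use arc 2.

**Step 2: the change in cost.** Let $E=\sum_r(|\Delta x_r|+|\Delta y_r|+|\Delta c_r|)$. For $r=1,2$ we have $\Delta(x_rc_r)=\tau\Delta f_r+O(E)$. For $r=3,4$ we have $\Delta(x_rc_r)=\tau\Delta x_r+O(E)$. Since $\sum_r\Delta f_r=0$, player $i$'s cost changes by
$$\Delta U=-\tau(\Delta y_3+\Delta y_4)+O(E).\tag{7.15}$$

**Step 3: either $\tilde c_1\ge\tilde c_2$, or at least two atomic deputies use arc 2.** We have
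$$\tilde c_2-\tilde c_1=1-5\delta+o(1),\qquad \tilde f_1\tilde c'_1-\tilde f_2\tilde c_2'=2+8\delta+o(1).$$
If $\tilde c_1\ge\tilde c_2$, then $\delta\ge\frac15-o(1)$. Otherwise (7.13) with $k\ge3$ gives $\delta\ge\frac1{23}-o(1)$.

By Step 1, every atomic player's marginal cost is then at most $\lambda_1-\frac6{115}+o(1)$. This is below $c_3(0)=\lambda_1-24h$, and hence below $c_4(0)$. So arcs 3 and 4 are empty, and $E=O(1)$. Since $y_3$ is a fixed positive multiple of $\sigma$, (7.15) gives $\Delta U>0$ for large $\tau$.

**Step 4: $\tilde c_1<\tilde c_2$, and exactly one deputy uses arc 2.** Let $\lambda_i+\ell'$ be her marginal cost. All other deputies use only arc 1. Summing (7.1) on arc 2 gives
$$\ell+\ell'=6\Delta c_2.\tag{7.16}$$
In particular, $\ell'$ is bounded.

On arcs $r=3,4$, the cost is determined by
$$4\big(\tilde c_r-c_r(0)\big)=(\lambda_j+\ell-\tilde c_r)_++(\lambda_i+\ell'-\tilde c_r)_+.$$
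So $\tilde c_r-\tau$, $\tilde x_r/\sigma$ and $\tilde y_r/\sigma$ are functions of $(\ell,\ell')$ that do not depend on $\tau$. They are continuous, and smooth near $(0,0)$. The flows on these arcs therefore change by $O(\sigma(|\ell|+|\ell'|))$. Equations (7.14) and (7.16) now give
$$\ell=-\big(\tfrac65+o(1)\big)\delta,\qquad \ell'=-\big(\tfrac{24}5+o(1)\big)\delta,\qquad E=O(|\delta|).\tag{7.17}$$
Inequality (7.13) with $k=2$ gives $12\delta\ge6\Delta c_2=\ell+\ell'$. Hence $\delta\ge0$.

Put $g(\ell,\ell')=(\tilde y_3+\tilde y_4)/\sigma$. We claim that, for some $\gamma>0$,
$$g(-v,-4v)\le g(0,0)-\gamma v\qquad(0\le v\le2).\tag{7.18}$$

If $i=1$, then along this ray the two marginal costs exceed $c_3(0)$ by $6h-v$ and $4(6h-v)$. By homogeneity, $\tilde y_3=y_3\,(1-\frac v{6h})_+^{1/4}$. Also $\tilde y_4=0$. This gives (7.18).

If $i=2$, then $\tilde y_4=K\sigma h^{1/4}(1-\frac v{5h})_+^{1/4}$. Also $\Delta y_3\le C\sigma v$, for a constant $C$ independent of $K$ and $\tau$. Fixing $K>2Ch^{-1/4}$ gives (7.18).

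Take $v=\frac65\delta$. The function $g$ is smooth near the origin and uniformly continuous on bounded sets. So (7.17) and (7.18) imply $g(\ell,\ell')\le g(0,0)-\gamma\delta$ for large $\tau$. By (7.15),
$$\Delta U\ge\big(\gamma\sqrt\tau-O(1)\big)\,\delta\ge0.$$

Steps 3 and 4 cover every decentralization of either player. For large $\tau$, the profile is therefore a stable oligopoly. ∎
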